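# Topology Without Stability: Lifetime Sums Alone Bound the Generalization Error of Convex SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological generalization bounds control the worst-case error along a training trajectory through a complexity of the set of iterates. In existing bounds, this complexity is accompanied by a mutual information term or a stability parameter. We ask whether topology can suffice on its own, and show that it does for nonexpansive updates, which include stochastic gradient descent (SGD) on smooth convex losses. With high probability, the generalization error of every iterate exceeds that of the initial point by at most $\widetilde{\mathcal O}(L\mathbf E^1/\sqrt n)$. Here $L$ is the Lipschitz constant of the loss, $n$ is the sample size, and $\mathbf E^1$ is the total lifetime of the degree-zero persistent homology of the observed trajectory. The bound is dimension-free, is polylogarithmic in the number of iterations, and holds simultaneously for all orders in which the data may be visited. It is optimal up to logarithms among nonexpansive updates. For every $\alpha>1$, no comparable bound holds for the $\alpha$-weighted lifetime sum. The main tool is a nonlinear version of Maurey's sparsification lemma, in which a minimum spanning tree replaces the path.

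## 1 Introduction

Let $S=(z_1,\dots,z_n)\sim\mu^{\otimes n}$ be a dataset and $\ell(w,z)$ a loss, with population risk $\mathcal R$ and empirical risk $\widehat{\mathcal R}_S$. An optimizer with internal randomness $U$ produces a set of iterates $\mathcal W_{S,U}=\{w_0,\dots,w_T\}\subset\mathbb R^d$. We study
$$
G_S(\mathcal W_{S,U}):=\max_{w\in\mathcal W_{S,U}}G_S(w),\qquad G_S(w):=\mathcal R(w)-\widehat{\mathcal R}_S(w).
$$

A line of work relates this quantity to the shape of $\mathcal W_{S,U}$ (Şimşekli et al., 2020; Birdal et al., 2021; see Leroux et al., 2026, for a survey). Andreeva et al. (2024) bounded it through the $\alpha$-weighted lifetime sums $\mathbf E^\alpha$, $\alpha\le1$, together with the mutual information between $S$ and the trajectory. Tuci et al. (2025, Theorem 4.4) replaced the information term by a *random set stability* parameter $\beta_n$. Omitting constants and a scale factor inside the logarithm, their bound reads
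$$
\mathbb E\,G_S(\mathcal W_{S,U})\lesssim\beta_n^{1/3}\Big(1+\mathbb E\sqrt{\log\big(1+\mathbf E^\alpha(\mathcal W_{S,U})\big)}\Big).\tag{1}
$$

The two ingredients of (1) differ in nature. The lifetime sum is read off one run, whereas $\beta_n$ is a supremum over datasets that were never observed. For convex SGD with step size $\eta$, the available estimate is $\beta_n\lesssim\eta T^2/n$, so (1) becomes vacuous after long training, however simple the trajectory is. Yet the experiments of Tuci et al. suggest that the two ingredients are coupled: they regress $\mathbf E^1$ on the generalization gap and find slopes that increase with $n$. This raises the following question.

> *Can the lifetime sum take the place of the stability parameter?*

Convexity alone does not prevent overfitting in high dimension (Shalev-Shwartz et al., 2010; Feldman, 2016). A small lifetime sum does not imply stability either, since an optimizer may travel along one short curve many times and accumulate the influence of each sample. We show that the two conditions together nevertheless force generalization.

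**Contributions.**

- For nonexpansive updates with batch size $b$, we prove (Theorem 3.3) that, with high probability,
$$
G_S(\mathcal W_{S,U})\le G_S(w_0)+\widetilde{\mathcal O}\Big(L\,\mathbf E^1(\mathcal W_{S,U})\sqrt{b/n}\Big).
$$
- We prove a sparsification lemma (Lemma 3.2). Every iterate lies within $\varepsilon$ of a point computed from $\widetilde{\mathcal O}(1+(\mathbf E^1/\varepsilon)^2)$ batches and as many further symbols.
- We apply the bound to convex SGD, and to losses that are convex only near the trajectory (Section 4).
- We show that the rate $\mathbf E^1/\sqrt n$ is optimal up to logarithms, and that $\alpha=1$ is the largest exponent for which $\mathbf E^\alpha$ suffices (Section 5).

**Related work.** The closest precedent is Park et al. (2022), who cover the iterates of SGD by short compositions of update maps. Their argument needs (piecewise) strict contraction, so that old updates are forgotten. Nonexpansive updates need not forget anything.

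Nonexpansiveness is also the basis of the stability analyses of Hardt et al. (2016) and Lei and Ying (2020). These charge for every step, including steps that retrace earlier ones, and they use the randomness of the batches. The recent sharp tail bounds for uniformly stable algorithms (Nguyen-Cung and Nguyen, 2026; Dewasurendra, 2026) likewise require a small stability parameter. We know of no earlier bound in which a topological complexity of the trajectory controls the error without an information, stability or contraction parameter.

Our proof draws on Maurey's method (Pisier, 1981), loop erasure (Lawler, 1980), Krasnosel'skiĭ–Mann averaging, sample compression (Littlestone and Warmuth, 1986) and chaining (Dudley, 1967). Treating short cycles as units that can be reweighted is reminiscent of graph sparsification (Chu et al., 2018).

All proofs are in the Appendix.

## 2 Technical Background

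Throughout, $n,T\ge2$, norms are Euclidean, and $C$ denotes an absolute constant that may change from line to line.

**Lifetime sums.** For a finite set $\mathcal W$, the finite lifetimes of its degree-zero persistent homology are the edge lengths of a minimum spanning tree. Hence
$$
\mathbf E^\alpha(\mathcal W)=\min_{\text{spanning trees }\mathcal T}\ \sum_{\{w,w'\}\in\mathcal T}\|w-w'\|^\alpha .
$$
Walking twice along each edge of the tree visits all of $\mathcal W$. Therefore, if $N$ points of $\mathcal W$ are pairwise more than $r$ apart, then
$$
N\le1+2\,\mathbf E^1(\mathcal W)/r.\tag{2}
$$
The path length $\sum_t\|w_t-w_{t-1}\|$ is at least $\mathbf E^1(\mathcal W_{S,U})$, and can exceed it by a factor of order $T$.

**Algorithms.** Let $\mathcal K\subset\mathbb R^d$ be closed and convex. We consider recursions
$$
w_t=\Phi_t(w_{t-1},S_{I_t}),\qquad t=1,\dots,T,\tag{3}
$$
where $I_t\in\{1,\dots,n\}^b$ is a batch of indices and $S_{I_t}$ is the corresponding tuple of samples. The point $w_0\in\mathcal K$ and the measurable maps $\Phi_t:\mathcal K\times\mathcal Z^b\to\mathcal K$ may depend on $U$, which is independent of $S$. We assume nothing about how the batches are chosen.

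**Assumption 2.1.** Every $\ell(\cdot,z)$ is $L$-Lipschitz on $\mathcal K$, and $\ell(w_0,\cdot)$ is integrable.

**Assumption 2.2.** Every $\Phi_t(\cdot,\mathbf z)$ is nonexpansive, that is, $1$-Lipschitz.

**Example 2.1.** Suppose that each $\ell(\cdot,z)$ is convex with $\kappa$-Lipschitz gradient. Projected mini-batch SGD with prescribed step sizes $\eta_t\le2/\kappa$ satisfies Assumption 2.2 (Hardt et al., 2016). So do its variants with additive noise, and stochastic proximal steps of any size on nonsmooth convex losses.

The loss in Assumption 2.1 need not be the one used for training.

## 3 Main Theoretical Results

We first introduce a language for describing points by a few updates. We then show that all iterates have short descriptions, and deduce the generalization bound.

### 3.1 Programs

Set $H:=\lceil\log_2T\rceil$ and $\theta:=1/(H+2)$. Fix a family of maps $\mathcal K\to\mathcal K$, called *letters*. A *word* is a sequence $(\phi_1,\dots,\phi_q)$ of letters, with $q\ge0$.

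**Definition 3.1.** Programs and passes are defined recursively.

- The *empty program* is the identity and has size $0$.
- A *pass* over the word $(\phi_1,\dots,\phi_q)$ is a composition $P=\Pi_q\circ\phi_q\circ\cdots\circ\Pi_1\circ\phi_1\circ\Pi_0$, where the $\Pi_i$ are programs. We write $s(P):=\sum_i|\Pi_i|$ for the sum of their sizes. The *size* of $P$ is $q+s(P)$. The *plain pass* $\Psi$ has all $\Pi_i$ empty.
- A *nonempty program* $\Pi$ consists of one word, of length $q$, and $N\ge1$ consecutive *rounds*
$$
y\longmapsto\theta y+(1-\theta)\,P_i\big(\Psi^{k_i}(y)\big),\qquad i=1,\dots,N.
$$
Here $P_i$ is a pass over that word and $k_i\ge0$ is an integer *exponent*. Its size is $|\Pi|:=q+N+\sum_is(P_i)$.

A program thus pays for its word once, however often it repeats it. By convexity, programs and passes map $\mathcal K$ into itself.

### 3.2 Sparsification along a spanning tree

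**Lemma 3.2.** Let $x_s=\phi_s(x_{s-1})$ for $1\le s\le t\le T$. Suppose that $x_0,\dots,x_t$ belong to a finite set $\mathcal W\subset\mathcal K$ with $\mathbf E^1(\mathcal W)=\Lambda$. Let $M\ge1$ be an integer and $\varepsilon:=120\Lambda\sqrt{H/M}$. Assume that, for all $s$,
$$
\|\phi_s(y)-x_s\|\le\|y-x_{s-1}\|\quad\text{whenever }y\in\mathcal K\text{ and }\|y-x_{s-1}\|\le\varepsilon.\tag{4}
$$
Then there is a pass $P$ in the letters $\phi_1,\dots,\phi_t$, of size at most $120H^2M$ and with all exponents at most $20HMT$, such that $\|P(x_0)-x_t\|\le\varepsilon$.

For translations, and with the path length in place of $\Lambda$, this is Maurey's argument: keep $M$ of the steps and magnify them. Two difficulties arise in our setting. The edges of the spanning tree are not steps of the algorithm, and the letters can only be evaluated at approximations of the true iterates.

We cut time into nested blocks, each of which ends close to where it began. A block then behaves like one short step, and it can be magnified by repetition at the price of one exponent. An approximation skips a block unless doing so is costly. When it is costly, we show that repeating the block reduces the squared error by enough to pay for its description.

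### 3.3 Worst-case generalization bound

For $\zeta\in(0,1)$, let
$$
\Gamma(\zeta):=\log^3(nT)\,\sqrt{\frac{b+\log(1/\zeta)}{n}} .
$$

**Theorem 3.3.** Suppose that Assumptions 2.1 and 2.2 hold. With probability at least $1-\zeta$ over $(S,U)$, simultaneously for all batch sequences $I_1,\dots,I_T$, the set $\mathcal W=\{w_0,\dots,w_T\}$ defined by (3) satisfies
$$
\max_{w\in\mathcal W}\big|G_S(w)-G_S(w_0)\big|\le C\,L\,\mathbf E^1(\mathcal W)\,\Gamma(\zeta).
$$

The right-hand side involves the observed value of $\mathbf E^1$, so no expectation over datasets needs to be estimated. Since $\mathbf E^1\le(\operatorname{diam}\mathcal W)^{1-\alpha}\,\mathbf E^\alpha$, the theorem also gives a bound in terms of $\mathbf E^\alpha$ for each $\alpha\in(0,1]$.

## 4 Applications

### 4.1 Convex SGD

**Corollary 4.1.** Consider any algorithm in Example 2.1, with a loss that is $L$-Lipschitz and takes values in $[0,B]$ on $\mathcal K$. The batches may be chosen by any rule, including one that depends on the data. With probability at least $1-\zeta$,
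$$
G_S(\mathcal W_{S,U})\le B\sqrt{\frac{\log(2/\zeta)}{2n}}+C\,L\,\mathbf E^1(\mathcal W_{S,U})\,\Gamma(\zeta).
$$

This covers random reshuffling, curricula and hard-example mining, as well as any stopping rule.

To compare with (1), take SGD with $b=1$, uniform indices and constant step size $\eta$. Lemma 3.2 of Tuci et al. (2025) gives a parameter $\beta_n\asymp L^2\eta T^2/n$. Even the crude estimate $\mathbf E^1\le\eta LT$ turns our second term into $\widetilde{\mathcal O}(L\sqrt{\eta\beta_n})$, in place of $\beta_n^{1/3}$. If $\mathbf E^1$ stays bounded, our bound remains $\widetilde{\mathcal O}(n^{-1/2})$ after polynomially many epochs.

Read in the other direction, the corollary says that a gap $g\gg B/\sqrt n$ forces $\mathbf E^1\gtrsim g\sqrt{n/b}/L$, up to logarithms. This is a linear relation whose slope grows with $n$, as in Figures 2 and 3 of Tuci et al. (2025). Those experiments train neural networks with Adam, so they lie outside our assumptions.

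### 4.2 Convexity near the trajectory

Condition (4) is local, which allows some non-convex losses.

**Corollary 4.2.** Suppose that Assumption 2.1 holds and that $\ell\in[0,B]$. Let the $\Phi_t$ be arbitrary, and fix $\varrho>0$. With probability at least $1-\zeta$, the following holds for every batch sequence. If
$$
\|\Phi_t(y,S_{I_t})-w_t\|\le\|y-w_{t-1}\|\quad\text{for all }t\text{ and all }y\in\mathcal K\text{ with }\|y-w_{t-1}\|\le\varrho,
$$
then
$$
G_S(\mathcal W)\le C\big(B+(L+B/\varrho)\,\mathbf E^1(\mathcal W)\big)\,\Gamma(\zeta).
$$

For SGD, the condition holds if the Hessian of the $t$-th batch loss has eigenvalues in $[0,2/\eta_t]$ on the ball of radius $\varrho$ around $w_{t-1}$. It concerns only the run that was performed.

## 5 Sharpness

The linear dependence on $\mathbf E^1$ is necessary, even with a bounded domain, a bounded loss and uniform sampling.

**Theorem 5.1.** Let $2\le K\le n$. There exist a data distribution, a convex $1$-Lipschitz loss with values in $[0,1]$ on a unit ball $\mathcal K$, and a recursion (3) with the following properties. The updates are isometries, $b=1$, the indices are independent and uniform, and $T\le Cn^5$. Moreover,
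$$
\mathbf E^1(\mathcal W_{S,U})\le C\sqrt{K\log n}\quad\text{surely},\qquad\mathbb E\,G_S(w_T)\ge\tfrac1{13}\sqrt{K/n}.
$$

In this example, there are neighboring datasets whose final iterates are at expected distance at least $1-o(1)$. Argument stability therefore gives no information, while Theorem 3.3 gives the correct order up to logarithms.

Next, the exponent $\alpha=1$ cannot be increased.

**Theorem 5.2.** Let $\alpha>1$, and let $n$ be sufficiently large. There exist a data distribution and a convex loss on a ball of radius $2$, $30$-Lipschitz and with $7$-Lipschitz gradient, with the following property. Projected SGD with uniform indices, $b=1$, some constant step size $\eta\le2/7$ and $T\le n^{C_\alpha}$ iterations satisfies
$$
\mathbf E^\alpha(\mathcal W_{S,U})\le1/n\quad\text{surely},\qquad\mathbb E\,G_S(w_T)\ge1/10 .
$$
Here $C_\alpha$ depends only on $\alpha$.

The loss uses a familiar design, in which the minimizer encodes the dataset and a second term decodes it (Feldman, 2016; Schliserman et al., 2024). We need a smooth version whose minimizer SGD reaches in polynomial time.

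## 6 Concluding Remarks

For nonexpansive optimizers, the lifetime sum $\mathbf E^\alpha$ controls the worst-case generalization error by itself precisely when $\alpha\le1$. At $\alpha=1$, the value used in the experiments of Tuci et al. (2025), the rate is $\mathbf E^1/\sqrt n$ up to logarithms.

**Limitations & future work.** Our bound is informative only when $\mathbf E^1\ll\sqrt{n/b}$. If the trajectory never comes back near its past, then $\mathbf E^1$ is comparable to the path length, and stability arguments can give better bounds for a fixed iterate under uniform sampling. The updates in Theorem 5.1 are rotations. We do not know whether its lower bound can be attained, for every $K$, by uniformly sampled SGD on one fixed bounded convex loss. We have not optimized the logarithms, and we do not cover momentum or adaptive preconditioning.

# Appendices

## A Additional Technical Background

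Besides Hoeffding's inequality, we use two published results. They are needed only for the lower bounds.

**Lemma A.1** (Berend and Kontorovich, 2013). If $X$ is binomial with parameters $n\ge2$ and $p\in[1/n,1-1/n]$, then $\mathbb E|X-np|\ge\sqrt{np(1-p)/2}$.

**Lemma A.2** (Taylor et al., 2017). Let $(w_i,g_i,f_i)$ be finitely many triples in $\mathbb R^d\times\mathbb R^d\times\mathbb R$. Suppose that, for all $i,j$,
$$
f_j-f_i-\langle g_i,w_j-w_i\rangle\ge\tfrac1{2\kappa}\|g_j-g_i\|^2 .
$$
Then there is a convex function $F$ on $\mathbb R^d$ with $\kappa$-Lipschitz gradient such that $F(w_i)=f_i$ and $\nabla F(w_i)=g_i$ for all $i$.

## B Omitted Proofs

### B.1 Proof of Lemma 3.2

If $\Lambda=0$, the identity works, so assume $\Lambda>0$. For $0\le j\le H$, set
$$
r_j:=2^{j-H}\frac\Lambda M,\qquad\gamma:=48\,r_H,\qquad\lambda_j:=\tfrac12\,\theta(1-\theta)^{j+1}\gamma^2 .
$$
Since $(1-\theta)^{H+1}\ge1/e>1/3$, we have
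$$
\lambda_j\ge\theta\gamma^2/6\ge8\theta\gamma r_j.\tag{5}
$$

**Step 1: blocks.** We build nested partitions of $\{0,\dots,t\}$ into intervals, called blocks. The *start* and *end* of a block $[s,s']$ are the points $x_s$ and $x_{s'}$.

The blocks of level $0$ are the singletons. To form level $j\ge1$, take the first unassigned block of level $j-1$, and let $a$ be its start. Find the *last* block of level $j-1$ whose start is within $r_j/2$ of $a$. Merge these two blocks, which may coincide, with all the blocks between them. Repeat until every block is assigned.

By induction, the start and end of a level-$j$ block are at distance at most $r_j/2+r_{j-1}=r_j$. For $j\ge1$, the starts of the level-$j$ blocks are pairwise more than $r_j/2$ apart. By (2), the number $N_j$ of level-$j$ blocks satisfies
$$
N_j\le1+4\Lambda/r_j.\tag{6}
$$
This also holds for $j=0$, because $N_0\le T+1$ and $r_0\le\Lambda/T$.

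Give each block $c$ a *budget* $V_c$. At level $0$, set $V_c:=0$. If $c$ has level $j\ge1$ and is the union of the level-$(j-1)$ blocks $c_0,\dots,c_q$, set
$$
V_c:=\sum_{i=0}^qV_{c_i}+32\gamma r_j(q+1).
$$
By (6), and since $r_j\le\Lambda$, the level-$H$ blocks have total budget
$$
V_{\rm tot}=\sum_{j=1}^H32\gamma r_jN_{j-1}\le\sum_{j=1}^H32\gamma(r_j+8\Lambda)\le288\gamma\Lambda H.\tag{7}
$$

**Step 2: the inductive statement.** Let $\chi(\Pi):=|\Pi|+2$ for a nonempty program, and $\chi(\Pi):=0$ for the empty one. For a pass, let $\chi(P):=\sum_i\chi(\Pi_i)$. Thus either $P$ is plain and $\chi(P)=0$, or $\chi(P)\ge s(P)+2$. All programs below will have exponents at most $k_{\max}:=\varepsilon^2/(16\gamma r_1)$.

> **Claim $(A_j)$.** Let $c$ be a level-$j$ block with start $a$ and end $a'$. For every $y\in\mathcal K$ with $\|y-a\|^2+V_c\le(\varepsilon-2r_j)^2$, there is a program $\Pi$ such that
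> $$\|\Pi(y)-a'\|^2+\lambda_j\chi(\Pi)\le\|y-a\|^2+V_c .$$

Claim $(A_j)$ implies the following statement about several blocks.

> **Claim $(B_j)$.** Let $c_0,\dots,c_q$ be consecutive level-$j$ blocks with total budget $V$. Let $a$ be the start of $c_0$ and $a'$ the end of $c_q$. Consider the word formed by the $q$ letters that lead from each block to the next. For every $v\in\mathcal K$ with $\|v-a\|^2+V\le(\varepsilon-2r_j)^2$, there is a pass $P$ over this word such that
> $$\|P(v)-a'\|^2+\lambda_j\chi(P)\le\|v-a\|^2+V .$$

To see this, apply $(A_j)$ and (4) alternately. After each block, the squared distance to the true trajectory is at most $\|v-a\|^2$ plus the budgets used so far. Hence the hypotheses of $(A_j)$ and (4) remain valid throughout, and adding the inequalities gives $(B_j)$.

Claim $(A_0)$ holds with the empty program. We now deduce $(A_j)$ from $(B_{j-1})$.

**Step 3: constructing the program.** Let $c$ be the union of the level-$(j-1)$ blocks $c_0,\dots,c_q$, which have total budget $V$. Put $g:=16\gamma r_j(q+1)$, so that $V_c=V+2g$. Define
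$$
Q(v):=\|v-a'\|^2,\qquad X(v):=\|v-a'\|^2-\|v-a\|^2-V .
$$
The function $X$ is affine and $2r_j$-Lipschitz. If $X(y)\le2g$, the empty program proves $(A_j)$. Assume from now on that $X(y)>2g$.

Call $v$ *active* if $X(v)>g$. If $v$ is active and $Q(v)\le Q(y)$, then
$$
\|v-a\|^2+V=Q(v)-X(v)\le Q(y)\le(\|y-a\|+r_j)^2\le(\varepsilon-2r_{j-1})^2 .
$$
So $(B_{j-1})$ provides a pass $P$, depending on $v$, with
$$
Q(P(v))+\lambda_{j-1}\chi(P)\le Q(v)-X(v).\tag{8}
$$
In particular, this pass decreases $Q$ by more than $g$.

Put $y_0:=y$. Round $i$ starts from an active point $y_{i-1}$ with $Q(y_{i-1})\le Q(y)$. We apply the passes given by (8) one after another, and stop after the first pass for which at least one of the following holds:

1. the pass is not plain;
2. its output is at distance at least $\gamma$ from $y_{i-1}$;
3. its output is not active.

Every pass starts from an active point, so there are at most $Q(y)/g\le k_{\max}$ of them. All but the last are plain. If $P_i$ is the last pass, its output therefore has the form $v_i=P_i(\Psi^{k_i}(y_{i-1}))$ with $k_i\le k_{\max}$. Set
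$$
y_i:=\theta y_{i-1}+(1-\theta)v_i,\qquad u_i:=\|v_i-y_{i-1}\|/\gamma .
$$
Summing (8) over the passes of the round gives $Q(v_i)\le Q(y_{i-1})-X(y_{i-1})-\lambda_{j-1}\chi(P_i)$. We also have the identity
$$
Q(y_i)=\theta Q(y_{i-1})+(1-\theta)Q(v_i)-\theta(1-\theta)\gamma^2u_i^2 .
$$
Since $(1-\theta)\lambda_{j-1}=\lambda_j$ and $\theta(1-\theta)\gamma^2=2\lambda_0\ge2\lambda_j$, we obtain
$$
Q(y_i)\le Q(y_{i-1})-(1-\theta)X(y_{i-1})-\lambda_j\big(\chi(P_i)+2u_i^2\big).\tag{9}
$$

If $v_i$ is not active, we stop and put $N:=i$. Otherwise $y_i$ is active, because $X$ is affine, and we start another round. By (9), each round decreases $Q\ge0$ by at least $(1-\theta)g$, so the process terminates. The $N$ rounds form a program $\Pi$ with $\Pi(y)=y_N$.

**Step 4: paying for the program.** For $i<N$, the round stopped because $\chi(P_i)\ge s(P_i)+2$ or because $u_i\ge1$. In either case,
$$
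\chi(P_i)+2u_i^2\ge s(P_i)+1+u_i .
$$
For $i=N$, we have $\chi(P_N)+2u_N^2\ge s(P_N)-1+u_N$. Sum (9) over the rounds, keeping the term $X(y_{i-1})$ only for $i=1$. Since $\chi(\Pi)=q+N+\sum_is(P_i)+2$, this gives
$$
Q(y_N)+\lambda_j\chi(\Pi)\le Q(y)-X(y)+\Big[\theta X(y)+\lambda_j(q+4)-\lambda_j\sum_{i=1}^Nu_i\Big].\tag{10}
$$

It remains to show that the bracket is nonpositive. We have $X(v_N)\le g<X(y)/2$. As $X$ is $2r_j$-Lipschitz,
$$
\sum_{i=1}^Nu_i\ge\frac{\|v_N-y\|}{\gamma}\ge2\cdot\frac{X(y)}{8\gamma r_j}.
$$
We use each half of this lower bound for one term. By (5), $\lambda_jX(y)/(8\gamma r_j)\ge\theta X(y)$. Since $X(y)>2g$, we also have $X(y)/(8\gamma r_j)\ge4(q+1)\ge q+4$. Hence the bracket in (10) is nonpositive. Finally, $Q(y)-X(y)=\|y-a\|^2+V\le\|y-a\|^2+V_c$, which proves $(A_j)$.

**Step 5: conclusion.** By (7),
$$
V_{\rm tot}\le13824\,H\Lambda^2/M\le\big(118\Lambda\sqrt{H/M}\big)^2\le(\varepsilon-2r_H)^2 .
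$$
We may therefore apply $(B_H)$ to all the level-$H$ blocks, with $v=x_0$. This gives a pass $P$ with $\|P(x_0)-x_t\|\le\varepsilon$. By (5) and (7),
$$
s(P)\le V_{\rm tot}/\lambda_H\le36H(H+2)M\le108H^2M .
$$
By (6), its word has length at most $4M$, so its size is at most $120H^2M$. Finally, $k_{\max}=\frac{14400}{1536}HM2^H\le20HMT$. ∎

### B.2 Proof of Theorem 3.3

We condition on $U$.

**Counting descriptions.** Take as letters the symbols $(t,I)$, with $1\le t\le T$ and $I\in\{1,\dots,n\}^b$. The symbol $(t,I)$ stands for the map $\Phi_t(\cdot,S_I)$.

Let $J:=\lceil\log_2n\rceil$. For $0\le j\le J$, let $\mathcal C_j$ be the set of formal passes of size at most $m_j:=120H^22^j$ with exponents at most $20HT2^j$. Let $\mathcal C_{-1}$ contain only the identity. These sets do not depend on $S$.

A pass of size $m\ge1$ contains at most $m$ letters, $m$ rounds and $m$ nonempty programs. We can write it down by listing the letters, the exponents, and the position of each nonempty program in its enclosing pass, separated by brackets. For $\mathcal C_j$, this takes at most $Cm_j$ symbols from an alphabet of size at most $Tn^b+20HT2^j+m_j+C$. Hence
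$$
\log|\mathcal C_j|\le C\,b\,m_j\log(nT).
$$

**Concentration.** Fix $P\in\mathcal C_j$ and $P'\in\mathcal C_{j-1}$, and let $y=P(w_0)$ and $y'=P'(w_0)$. These points depend on $S$ only through the samples indexed by a fixed set $A$, with $|A|\le2bm_j$.

Condition on those samples. The function $f=\ell(y,\cdot)-\ell(y',\cdot)$ is then fixed and satisfies $|f|\le D:=L\|y-y'\|$. By Hoeffding's inequality, with probability at least $1-2e^{-u}$,
$$
\Big|\sum_{i\notin A}\big(f(z_i)-\mathbb E_\mu f\big)\Big|\le D\sqrt{2nu}.
$$
The indices in $A$ contribute at most $2D|A|\le2D\sqrt{n|A|}$.

Choose $u=\log(2^{j+2}|\mathcal C_j||\mathcal C_{j-1}|/\zeta)$ and take a union bound. With probability at least $1-\zeta$, for all $0\le j\le J$ and all such pairs,
$$
|G_S(y)-G_S(y')|\le CL\|y-y'\|\sqrt{\Delta_j/n},\qquad\Delta_j:=bH^22^j\log(nT)+\log(1/\zeta).\tag{11}
$$

**Chaining.** We work on this event, which does not involve the batch sequence. Fix any batch sequence and any $w\in\mathcal W$. Put $\Lambda:=\mathbf E^1(\mathcal W)$ and $\varepsilon_j:=120\Lambda\sqrt{H2^{-j}}$.

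Lemma 3.2 with $M=2^j$ gives $P_j\in\mathcal C_j$ such that $y_j:=P_j(w_0)$ satisfies $\|y_j-w\|\le\varepsilon_j$. Let $y_{-1}:=w_0$, so that $\|y_{-1}-w\|\le\Lambda$. Then $\|y_j-y_{j-1}\|\le3\varepsilon_j$ for $0\le j\le J$. By (11), and since $G_S$ is $2L$-Lipschitz,
$$
\begin{aligned}
|G_S(w)-G_S(w_0)|&\le2L\varepsilon_J+CL\sum_{j=0}^J\varepsilon_j\sqrt{\Delta_j/n}\\
&\le\frac{CL\Lambda}{\sqrt n}\Big((J+1)H^{3/2}\sqrt{b\log(nT)}+\sqrt{H\log(1/\zeta)}\Big).
\end{aligned}
$$
Both $J+1$ and $H$ are at most $C\log(nT)$, so this is at most $CL\Lambda\,\Gamma(\zeta)$. ∎

### B.3 Proofs of Corollaries 4.1 and 4.2

Corollary 4.1 follows from Theorem 3.3 and Hoeffding's inequality for $G_S(w_0)$, each applied at level $\zeta/2$.

For Corollary 4.2, note that the proof of (11) did not use Assumption 2.2. The same argument applied to $f=\ell(y,\cdot)$ gives
$$
|G_S(P(w_0))|\le CB\sqrt{\Delta_j/n}\qquad\text{for all }0\le j\le J\text{ and }P\in\mathcal C_j .
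$$
After changing $C$, this and (11) hold together with probability at least $1-\zeta$.

Let $j_0\ge0$ be the least integer with $\varepsilon_{j_0}\le\varrho$. If $j_0>J$, then $\Lambda/\varrho>\sqrt{n/H}/120$, and the claimed bound exceeds $B$ for a suitable $C$.

Otherwise, Lemma 3.2 applies for $j_0\le j\le J$. Since $2^{j_0/2}\le1+C\sqrt H\Lambda/\varrho$, we have $|G_S(y_{j_0})|\le CB(1+\Lambda/\varrho)\Gamma(\zeta)$. Chaining from $j_0$ to $J$ as above gives $|G_S(w)-G_S(y_{j_0})|\le CL\Lambda\,\Gamma(\zeta)$. ∎

### B.4 Proof of Theorem 5.1

Let $\mu$ be uniform on $\{1,\dots,K\}$, and let $N=(N_z)_{z\le K}$ be the vector of counts of $S$. There are at most $(n+1)^K$ possible count vectors. Put $J:=\lceil17K\log(n+1)\rceil$, and let $\mathcal K$ be the unit ball of $\mathbb C^J$ with its real inner product.

**Encoding.** Given angles $\vartheta_k(z)\in[0,2\pi)$, define the unit vectors
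$$
v(N):=J^{-1/2}\Big(\exp\Big(\mathrm i\sum_zN_z\vartheta_k(z)\Big)\Big)_{k\le J}.
$$
Suppose that the angles are independent and uniform. For $N\ne N'$, the inner product $\langle v(N),v(N')\rangle$ is an average of $J$ independent centered variables in $[-1,1]$. It exceeds $1/2$ with probability at most $e^{-J/8}$. By a union bound, we can fix angles for which all these inner products are at most $1/2$.

**Loss.** Define
$$
\ell(w,z):=\max_{N':\,N'_z<n/K}\big(\langle w,v(N')\rangle-\tfrac12\big)_+ .
$$
This loss is convex and $1$-Lipschitz, and takes values in $[0,1/2]$ on $\mathcal K$. We have $\ell(v(N),z)=\frac12\mathbf 1\{N_z<n/K\}$. By Lemma A.1,
$$
\mathbb E\,G_S(v(N))=\frac1{4n}\sum_z\mathbb E\Big|N_z-\frac nK\Big|\ge\frac18\sqrt{\frac Kn}.
$$

**Algorithm.** Start at $w_0=J^{-1/2}(1,\dots,1)$ and run $J$ phases of $T_0:=10^4n^3$ steps each. In phase $k$, a step that draws the sample $z$ rotates coordinate $k$ by the angle $n\vartheta_k(z)/T_0$.

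The iterates of a phase, together with its starting point, lie on a circle of radius $J^{-1/2}$. Consecutive phases share an iterate. Therefore $\mathbf E^1\le2\pi\sqrt J$.

Given $S$, the total angle of phase $k$ has mean $\sum_zN_z\vartheta_k(z)$ and variance at most $\pi^2n^2/T_0$. Hence $\mathbb E[\|w_T-v(N)\|\mid S]\le\pi/(100\sqrt n)$. Since $G_S$ is $2$-Lipschitz and $K\ge2$,
$$
\mathbb E\,G_S(w_T)\ge\frac18\sqrt{\frac Kn}-\frac{\pi}{50\sqrt n}\ge\frac1{13}\sqrt{\frac Kn}.
$$
Finally, $\|v(N)-v(N')\|\ge1$ for $N\ne N'$, which justifies the remark after the theorem. ∎

### B.5 Proof of Theorem 5.2

Let $\mu$ be uniform on $\{1,\dots,2n\}$, and let $\mathcal P\subset\mathbb R^{2n}$ be the finite set of possible empirical distributions. Choose orthonormal vectors $(v_p)_{p\in\mathcal P}$ in a second Euclidean space. We write $w=(x,y)$ for points of the product, and put $w_p:=(p,v_p)$. Let $\mathcal K$ be the ball of radius $2$.

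**Encoding.** For $p\ne p'$, we have $2/n^2\le\|p-p'\|^2\le2$. Consequently $\|w_p-w_{p'}\|^2\le3n^2\|p-p'\|^2$. Put $\tau:=1/(6n^2)$ and
$$
f_p:=\tfrac12\|p\|^2-\tfrac\tau2\|w_p\|^2,\qquad g_p:=(p,0)-\tau w_p .
$$
Then $\|g_{p'}-g_p\|^2\le2\|p'-p\|^2$, and
$$
f_{p'}-f_p-\langle g_p,w_{p'}-w_p\rangle=\tfrac12\|p'-p\|^2-\tfrac\tau2\|w_{p'}-w_p\|^2\ge\tfrac14\|p'-p\|^2\ge\tfrac18\|g_{p'}-g_p\|^2 .
$$
Lemma A.2 gives a convex function $F$ with $4$-Lipschitz gradient such that $\nabla F(w_p)=g_p$ for all $p$.

**Loss.** Let $A_z$ be the convex hull of $\{v_p:p_z>0\}$, and define
$$
\ell(w,z):=F(w)+\tfrac\tau2\|w\|^2-x_z+\operatorname{dist}(y,A_z)^2 .
$$
This loss is $\tau$-strongly convex, with $7$-Lipschitz gradient. If $p_z>0$, then $\nabla\ell(w_p,z)=(p-e_z,0)$, where $e_z$ is the $z$-th basis vector. This gradient has norm at most $\sqrt2$, so the loss is $30$-Lipschitz on $\mathcal K$.

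Let $p$ be the empirical distribution of $S$. The formula for the gradient shows that $\nabla\widehat{\mathcal R}_S(w_p)=0$. If $p_z=0$, then $v_p$ is orthogonal to $A_z$, so $\operatorname{dist}(v_p,A_z)\ge1$. This happens for at least $n$ values of $z$. Since $\|p\|^2\ge1/n$,
$$
G_S(w_p)=\|p\|^2-\frac1{2n}+\frac1{2n}\sum_{z:\,p_z=0}\operatorname{dist}(v_p,A_z)^2\ge\frac12 .
$$

**Algorithm.** Start at $w_0=0$. Take $c:=3+3/(\alpha-1)$, $\eta:=n^{-c}$ and $T:=\lceil\log n/(\eta\tau)\rceil$. By strong convexity, and since the projection is nonexpansive, conditionally on $S$ we have
$$
\mathbb E\|w_t-w_p\|^2\le(1-2\eta\tau)\,\mathbb E\|w_{t-1}-w_p\|^2+900\eta^2 .
$$
Thus $\mathbb E\|w_T-w_p\|^2\le2n^{-2}+450\eta/\tau$, which tends to $0$. As $G_S$ is $60$-Lipschitz, $\mathbb E\,G_S(w_T)\ge1/10$ for large $n$.

The path $w_0,\dots,w_T$ contains a spanning tree of $\mathcal W_{S,U}$, and each step has length at most $30\eta$. Hence
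$$
\mathbf E^\alpha(\mathcal W_{S,U})\le T(30\eta)^\alpha=\mathcal O_\alpha\big(n^{2-c(\alpha-1)}\log n\big).
$$
Since $c(\alpha-1)=3\alpha>3$, this is at most $1/n$ for large $n$. ∎
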